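# Linear Prediction Models for Nonlinear Systems with Set-Bounded Inputs: Superposition Defect and Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note asks how accurately a linear model can predict the constrained outputs of a nonlinear plant, and how many states such a model needs. The plant has $n$ states, starts at an equilibrium, and has uniformly bounded responses to inputs with values in an $m$-dimensional symmetric compact convex set. The error is the worst case over these inputs and all times. When the input set is a product of boxes and ellipsoids, the smallest error of a stable linear model equals the plant's largest violation of superposition, up to an absolute constant. The main result, for any input set as above, is that a model of order $n$ comes within a factor $O(p\sqrt m\,n^4)$ of stable linear models of every order, where $p\le n$ is the rank of the constraint matrix. Polynomial growth is unavoidable: for some contracting plants with $m=p=2n/5$, the factor is at least of order $\sqrt{n/\ln n}$.

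**Index Terms**—Reference governors; Nonlinear systems; Prediction error; Model reduction

## I. Introduction

A reference governor (RG) alters the command given to a stabilized system when a prediction shows that the command would cause a constraint violation [1]. Consider the plant

$$\dot x(t)=f\big(x(t),v(t)\big)+w(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$

with reference $v$, disturbance $w$, and constraint $Mx(t)\le b$. Li, Kolmanovsky and Girard [2] predict its response by the Jacobian linearization at an equilibrium, driven by the same $v$ and $w$. They bound the prediction error for all times using logarithmic norms, and tighten the constraint accordingly. Since the prediction is linear in the reference, the online problem is a quadratic program (QP).

Any other linear model, of any order, would also give a QP in the reference. This raises two questions. How small can the error be made by choosing the linear model well? And can a model with many more states than the plant do much better than one with $n$ states?

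We study these questions under the following assumptions:

*(A1)* The map $f$ is of class $C^1$, and $f(\bar x,\bar v)=0$.

*(A2)* The input $(v-\bar v,w)$ may be any measurable signal with values in a compact convex set $U=-U$. We identify the span of $U$ with $\mathbb R^m$, $m\ge1$.

*(A3)* The solutions starting at $\bar x$ under these inputs exist for all $t\ge0$ and remain in one bounded set.

Assumption *(A3)* holds if some logarithmic norm satisfies $\mu(f_x)\le\mu_e<0$ everywhere, but our upper bounds do not need contraction. For symmetric convex $W$, the choice $U=\{0\}\times W$ isolates the disturbance part of the error in [2].

Let $\epsilon_r$ be the infimal worst-case error in predicting $Mx$ by a stable linear model of order at most $r$, and let $\epsilon_\infty=\inf_r\epsilon_r$. Let $\Delta$ be the largest difference between the response to a sum of two inputs and the sum of their responses. Section II gives the precise definitions.

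The distance to the best linear model is a classical measure of nonlinearity [3]–[5]. Models of order much larger than $n$ are used as lifted, or Koopman, predictors [6]. Recent work studies when exact linear embeddings exist [7] and identifies a structural bias of lifted linear models [8]. To our knowledge, no bound on $\epsilon_n/\epsilon_\infty$ in terms of dimensions alone has been given.

Linear model reduction does not directly supply such a bound. Optimal Hankel-norm approximation [9], [10] concerns signal energy. The standard conversions to peak error [11], [12] involve sums of Hankel singular values, which we do not control for a model of unrestricted order. Inequalities between widths [13], [14] give low-rank approximations of general operators, but these need not be Hankel operators and so need not define time-invariant models.

With $p=\operatorname{rank}M\ge1$, we prove the following:

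1) $\Delta/3\le\epsilon_\infty\le200\kappa\Delta$, where $\kappa\le2$ for products of boxes and ellipsoids, and $\kappa\le\sqrt m+1$ always (Proposition 3). The essential ingredient is a theorem of Kalton and Roberts [15].

2) $\epsilon_n\le Cp\sqrt m\,n^4\epsilon_\infty$ for an absolute constant $C$ (Proposition 9). This is the main result. The factor is independent of the time scales, Lipschitz constants and contraction rate of the plant, and of the order of the competing model.

3) There are contracting plants with $m=p=2n/5$ for which $\epsilon_n\ge c>0$ while $\epsilon_{6n/5}\le C\sqrt{\ln n/n}$ (Proposition 10).

## II. Preliminaries

### A. Linear models and error

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $s_1\ge s_2\ge\cdots$ are the singular values. For signals, $\|u\|_\infty=\operatorname{ess\,sup}|u(s)|$, and $\|u\|_2$ is the $L^2$ norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

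Let $\mathcal U$ be the set of measurable $u:[0,\infty)\to U$ with bounded support. We read $u(s)$ as the input applied $s$ time units ago. If $u$ is supported in $[0,T]$, let $\xi(u)$ be the state of (1) at time $T$, starting from $x(0)=\bar x$, under the input $t\mapsto u(T-t)$. By *(A1)*, this state does not depend on the choice of $T$. Put

$$y(u)=M\big(\xi(u)-\bar x\big).$$

By *(A3)* and Grönwall's inequality, $\xi$ is bounded, and it is continuous in the $L^1$ norm on inputs supported in any fixed interval.

A linear model is a real matrix-valued kernel $h\in L^1[0,\infty)$. Its prediction and error are

$$\langle h,u\rangle=\int_0^\infty h(s)u(s)\,ds,\qquad \epsilon(h)=\sup_{u\in\mathcal U}\big|y(u)-\langle h,u\rangle\big|_\infty .$$

The model has *order at most $r$* if $h(t)=He^{At}B$ with $A\in\mathbb R^{r\times r}$ Hurwitz. Let $\epsilon_r$ be the infimum of $\epsilon(h)$ over these models. Finite-order kernels are dense in $L^1$, so $\epsilon_\infty$ is also the infimum over all of $L^1$. Stable lifted linear predictors are covered, because the effect of their initial state decays while the plant rests at $\bar x$.

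The *superposition defect* is

$$\Delta=\sup\big\{|y(u+u')-y(u)-y(u')|_\infty:\ u,\ u',\ u+u'\in\mathcal U\big\}. \tag{2}$$

It involves no model, and each value in (2) comes from three simulations of the plant.

### B. Hankel operators

The Hankel operator of $h$ is $(\Gamma_hu)(t)=\int_0^\infty h(t+s)u(s)\,ds$. Its norm on $L^\infty$ is the peak gain

$$\|h\|_{\rm pk}=\max_{|e|=1}\int_0^\infty|h(t)^\top e|\,dt .$$

Its singular values on $L^2$ are denoted by $\sigma_1(h)\ge\sigma_2(h)\ge\cdots$. We also use its Bernstein widths

$$\beta_r(h)=\sup_E\ \min_{u\in E,\ \|u\|_\infty=1}\|\Gamma_hu\|_\infty ,$$

where $E$ ranges over the $(r+1)$-dimensional subspaces of $L^\infty$. Thus, if $\alpha\mapsto u_\alpha$ is a linear map from an $(r+1)$-dimensional space into $L^\infty$, then

$$\|\Gamma_hu_\alpha\|_\infty\le\beta_r(h)\|u_\alpha\|_\infty\quad\text{for some }\alpha\ne0. \tag{3}$$

If the map is not injective, any nonzero $\alpha$ in its null space will do.

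*Proposition 1:* Let $h$ have order at most $N$ and Laplace transform $\hat h$.

(i) The rank of $\Gamma_h$ is at most $N$, and $\sigma_1(h)\le\sup_\omega\|D+\hat h(\mathrm i\omega)\|$ for every constant matrix $D$.

(ii) For each $r$, there is a real kernel $g$ of order at most $r$ with $\sigma_1(h-g)=\sigma_{r+1}(h)$.

(iii) $\int_0^\infty\|h(t)\|\,dt\le2\sum_i\sigma_i(h)$.

*Proof:* Parts (i) and (ii) are in [10], and (iii) is in [12]. $\blacksquare$

### C. Approximately additive set functions

*Proposition 2:* Let $\varphi$ be a real function on the subsets of a finite set. Suppose that $\varphi(\emptyset)=0$ and that $|\varphi(S\cup S')-\varphi(S)-\varphi(S')|\le\Delta$ for disjoint $S,S'$. Then there is an additive set function that differs from $\varphi$ by at most $45\Delta$ on every subset.

*Proof:* This is the Kalton–Roberts theorem [15]. $\blacksquare$

## III. Error Bound Based on Superposition

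A zonotope is a set $U'=Z[-1,1]^J$, where $Z$ is a matrix. Let $\kappa$ be the least positive integer such that $U'\subseteq U\subseteq\kappa U'$ for some zonotope $U'$. Ellipsoids are limits of zonotopes. Hence $\kappa\le2$ for products of boxes and ellipsoids, and John's ellipsoid theorem gives $\kappa\le\sqrt m+1$ in general.

*Proposition 3:* Under *(A1)*–*(A3)*,

$$\Delta/3\le\epsilon_\infty\le200\kappa\Delta .$$

*Proof:* Subtracting a linear prediction from each term in (2) gives $\Delta\le3\epsilon(h)$. For the upper bound, it suffices to construct a row kernel for each component $F$ of $y$. Step 1 below is the standard passage from Proposition 2 to approximately linear functionals on a cube. Step 2 produces an integrable kernel.

*Step 1: step inputs.* Divide $[0,j]$ into intervals of length $2^{-j}$. Let $\mathcal S_j$ be the space of $\mathbb R^m$-valued step functions on this grid that vanish after time $j$. Applying $Z$ on each interval defines a linear surjection $\mathcal Z:\mathbb R^d\to\mathcal S_j$, where $d=Jj2^j$. It maps $[-1,1]^d$ onto the $U'$-valued elements of $\mathcal S_j$.

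Apply Proposition 2 to $S\mapsto F(\mathcal Z1_S)$. We obtain a linear functional $\Lambda$ such that $R(a):=F(\mathcal Za)-\Lambda(a)$ is bounded in modulus by $45\Delta$ on $\{0,1\}^d$. Moreover, $R$ is bounded on $[-1,1]^d$ and additive there up to an error $\Delta$.

Every $a\in[0,1]^d$ can be written as $(a'+a'')/2$ with $a'\in\{0,1\}^d$ and $a''\in[0,1]^d$. Three uses of approximate additivity give

$$|R(a)|\le\tfrac12|R(a')|+\tfrac12|R(a'')|+2\Delta .$$

Taking suprema yields $|R|\le49\Delta$ on $[0,1]^d$. The identity $a+a^-=a^+$ for the negative and positive parts then gives $|R|\le99\Delta$ on $[-1,1]^d$.

In particular, the restriction of $\Lambda$ to $\ker\mathcal Z$ has norm at most $99\Delta$ with respect to $|\cdot|_\infty$. Extend this restriction with the same norm by the Hahn–Banach theorem, and subtract the extension from $\Lambda$. The difference factors through $\mathcal Z$. Hence there is a step kernel $h_j$ on the same grid such that $|F(u)-\langle h_j,u\rangle|\le198\Delta$ for all $U'$-valued $u\in\mathcal S_j$.

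If $u$ is $U$-valued, then $u/\kappa$ is $U'$-valued and $|F(u)-\kappa F(u/\kappa)|\le(\kappa-1)\Delta$. Therefore

$$|F(u)-\langle h_j,u\rangle|\le200\kappa\Delta,\qquad u\in\mathcal S_j\cap\mathcal U. \tag{4}$$

*Step 2: passage to the limit.* The function $F$ is bounded and $U$ contains a ball of $\mathbb R^m$, so (4) bounds the kernels $h_j$ uniformly in $L^1$. A subsequence converges weak-* to a finite row-vector measure $\nu$ on $[0,\infty)$. Every continuous $u\in\mathcal U$ is a uniform limit of step inputs $u_j\in\mathcal S_j\cap\mathcal U$ supported in a common interval. Thus

$$\Big|F(u)-\int u\,d\nu\Big|\le200\kappa\Delta\qquad\text{for continuous }u\in\mathcal U. \tag{5}$$

Write $d\nu=h\,ds+d\nu_s$, where $h\in L^1$ and $\nu_s$ is carried by a Lebesgue-null Borel set. Given any $u\in\mathcal U$, choose a Borel representative that vanishes on this set. This leaves $F(u)$ unchanged and makes $\int u\,d\nu=\langle h,u\rangle$.

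Approximate this representative in $L^1(ds+|\nu|)$ by continuous functions supported in a common bounded interval. Composing with the Euclidean projection onto $U$ makes them $U$-valued without increasing the approximation error. Passing to the limit in (5) gives $|F(u)-\langle h,u\rangle|\le200\kappa\Delta$. $\blacksquare$

The kernel in Proposition 3 need not have finite order. The next two sections reduce its order to $n$.

## IV. Order Reduction in the Peak Gain

### A. Widths of an accurate model

The state dimension of the plant enters through the following observation. It adapts the antipodal argument of [13].

*Proposition 4:* Suppose that *(A1)*–*(A3)* hold and that $U$ contains the Euclidean unit ball. If a function $\Psi:\mathbb R^n\to\mathbb R^p$ and a kernel $h$ satisfy $|\Psi(\xi(u))-\langle h,u\rangle|\le\epsilon$ for all $u\in\mathcal U$, then $\beta_n(h)\le\epsilon$.

*Proof:* Fix an $(n+1)$-dimensional subspace $E\subset L^\infty$ and $T>0$, and write $u_T=u1_{[0,T]}$. The map $u\mapsto\xi(u_T)$ is continuous from the unit sphere of $E$ to $\mathbb R^n$. By the Borsuk–Ulam theorem, $\xi(u_T)=\xi(-u_T)$ for some $u$ on that sphere.

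Continue both histories with zero input for a time $t$. The two plant states remain equal, whereas the predictions are $\pm(\Gamma_hu_T)(t)$. Hence $\|\Gamma_hu_T\|_\infty\le\epsilon$. The minimum of $\|\Gamma_hu\|_\infty$ on the sphere is therefore at most $\epsilon+\int_T^\infty\|h(s)\|\,ds$. Let $T\to\infty$. $\blacksquare$

### B. Three comparisons with Hankel singular values

Proposition 4 concerns bounded signals, while Proposition 1(ii) concerns signals of finite energy. We need to pass between the two without any dependence on time scales or on the order of the kernel. All kernels in the three statements below have size $p\times m$ and arbitrary finite order.

*Proposition 5:* Let $r\ge1$ and $\lambda=\lceil\ln(3r)\rceil$. Then

$$\|k\|_{\rm pk}\le C\lambda^2\big(r^2\beta_r(k)+r^{3/2}\sigma_1(k)\big).$$

*Proof:* Write $a=\|k\|_{\rm pk}$, $\beta=\beta_r(k)$ and $\sigma=\sigma_1(k)$, and assume $a>0$. We extract from $\Gamma_k$ a nearly triangular matrix with a known diagonal.

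Choose a unit vector $e$ such that $\rho=k^\top e$ satisfies $\int|\rho|=a$. Put $L=2r(\lambda+1)$. Choose $0=t_0<t_1<\dots<t_{L+1}<\infty$ so that each interval $I_j=[t_j,t_{j+1})$ carries the mass $\int_{I_j}|\rho|=a/(L+2)$.

For $j=1,\dots,L$, draw $\tau_j$ independently and uniformly from $[0,t_j]$. With the convention $0/0=0$, define

$$u_j(s)=\frac{\rho(\tau_j+s)}{|\rho(\tau_j+s)|}\,1_{I_j}(\tau_j+s),\qquad G_{ij}=e^\top(\Gamma_ku_j)(\tau_i).$$

Then $\|u_j\|_\infty\le1$, $|G_{ij}|\le a$, and $G_{jj}=a/(L+2)$.

For $i>j$, we have $\|u_j\|_2^2\le t_{j+1}\le t_i$. Averaging over $\tau_i$ gives

$$\mathbb E\big[G_{ij}^2\,\big|\,\tau_j\big]\le\frac{\|\Gamma_ku_j\|_2^2}{t_i}\le\sigma^2 .$$

We may therefore fix the $\tau_j$ so that the strictly lower triangular part $G_-$ of $G$ satisfies $\|G_-\|_F\le L\sigma$. Then $s_{r+1}(G_-)\le L\sigma/\sqrt r$.

Apply (3) to $u_\alpha=\sum_j\alpha_ju_j$, with $\alpha$ in the span of the first $r+1$ right singular vectors of $G$. For some unit vector $\alpha$ in that span,

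$$s_{r+1}(G)\le|G\alpha|\le\sqrt L\,\|\Gamma_ku_\alpha\|_\infty\le\sqrt L\,\beta\|u_\alpha\|_\infty\le L\beta .$$

The upper triangular matrix $G_+=G-G_-$ thus satisfies

$$s_1(G_+)\le La,\qquad s_{2r+1}(G_+)\le\eta:=L\big(\beta+\sigma/\sqrt r\big).$$

Its determinant is the product of its diagonal entries, so

$$\Big(\frac a{L+2}\Big)^L\le(La)^{2r}\eta^{L-2r}.$$

Since $L-2r=2r\lambda$, this gives $a\le(L+2)\big(L(L+2)\big)^{1/\lambda}\eta$. Finally, $L+2\le3r(\lambda+1)\le\exp(2\lambda)$. Hence $a\le\exp(4)(L+2)\eta$, which is the claim. $\blacksquare$

The next estimate is a determinant argument of the kind used for Weyl inequalities in Banach spaces [16].

*Proposition 6:* For $N>r\ge1$,

$$\sigma_N(k)^2\le\sqrt{3pN}\ \|k\|_{\rm pk}^{1+r/N}\,\beta_r(k)^{1-r/N}.$$

*Proof:* Write $a=\|k\|_{\rm pk}$ and $\beta=\beta_r(k)$. For uniformly random $\zeta\in\{-1,1\}^p$, the variable $|k(t)^\top\zeta|$ has second moment $\|k(t)\|_F^2$ and fourth moment at most $3\|k(t)\|_F^4$. By Hölder's inequality, its mean is at least $\|k(t)\|_F/\sqrt3$. Integrating in $t$ gives $\int\|k\|_F\le\sqrt{3p}\,a$. In particular, the adjoint $\Gamma_k^*=\Gamma_{k^\top}$ has norm at most $\sqrt{3p}\,a$ on $L^\infty$.

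Assume $\sigma_N(k)>0$. Let $E$ be the span of the first $N$ right singular functions of $\Gamma_k$. These are bounded because $k$ has finite order. The operator $S=\Gamma_k^*\Gamma_k|_E$ maps $E$ to itself, and $\det S\ge\sigma_N(k)^{2N}$.

By John's theorem, $E$ has a Euclidean norm with $\|u\|_\infty\le|u|_E\le\sqrt N\|u\|_\infty$. Thus

$$|Su|_E\le\sqrt{3pN}\,a\,\|\Gamma_ku\|_\infty .$$

In this Euclidean norm, $s_1(S)\le\sqrt{3pN}\,a^2$, and (3) gives $s_{r+1}(S)\le\sqrt{3pN}\,a\beta$. The claim follows from $\det S\le s_1(S)^r s_{r+1}(S)^{N-r}$. $\blacksquare$

*Proposition 7:* For $N>n$,

$$\sigma_{n+1}(h)-2\sigma_{N+1}(h)\le(2N+1)\sqrt{n+1}\ \beta_n(h).$$

*Proof:* Assume that the left side is positive. By Proposition 1(ii), choose $g$ of order at most $N$ with $\sigma_1(h-g)=\sigma_{N+1}(h)$. Then $\sigma_{n+1}(g)\ge\sigma_{n+1}(h)-\sigma_{N+1}(h)>0$.

Take real orthonormal singular functions with $\Gamma_g\phi_i=\sigma_i(g)\psi_i$ for $i=1,\dots,n+1$. For a unit vector $\alpha\in\mathbb R^{n+1}$, put $\phi_\alpha=\sum\alpha_i\phi_i$ and $\psi_\alpha=\sum\alpha_i\psi_i$. Then

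$$\int_0^\infty\psi_\alpha^\top\Gamma_h\phi_\alpha\,dt\ \ge\ \sigma_{n+1}(g)-\sigma_{N+1}(h)\ \ge\ \sigma_{n+1}(h)-2\sigma_{N+1}(h). \tag{6}$$

We now move a scalar convolution factor from $\psi_\alpha$ to $\phi_\alpha$. This will produce a bounded input and an output test of bounded total variation.

The functions $\psi_i$ lie in the range of $\Gamma_g$. Hence $\hat\psi_i=P_i/q$, where $q$ is a common Hurwitz polynomial of degree at most $N$, and the $P_i$ are real vector polynomials of smaller degree. Scalar spectral factorization gives a real polynomial $\pi$, with no zeros in the open right half-plane, such that

$$|\pi(\mathrm i\omega)|^2=\sum_{i=1}^{n+1}|P_i(\mathrm i\omega)|^2 .$$

Let $o$ be the inverse Laplace transform of the strictly proper function $\pi/q$. By Plancherel's theorem, $\|o\|_2^2=n+1$. The input $u_\alpha=o*\phi_\alpha$ depends linearly on $\alpha$, and the Cauchy–Schwarz inequality gives $\|u_\alpha\|_\infty\le\sqrt{n+1}$.

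The rational column vector $\Theta_\alpha=\sum_i\alpha_iP_i/\pi$ has norm at most one on the imaginary axis. It is therefore proper and has no poles on that axis. It follows that $\Theta_\alpha=d_\alpha+\hat\theta_\alpha$, where $|d_\alpha|\le1$ and the kernel $\theta_\alpha$ has order at most $N$. Proposition 1(i) and (iii) give $\int|\theta_\alpha|\le2N$.

Since $\psi_\alpha=d_\alpha o+\theta_\alpha*o$ and $o$ is scalar, Fubini's theorem yields

$$\int_0^\infty\psi_\alpha^\top\Gamma_h\phi_\alpha\,dt=d_\alpha^\top(\Gamma_hu_\alpha)(0)+\int_0^\infty\theta_\alpha^\top\Gamma_hu_\alpha\,dt\le(2N+1)\|\Gamma_hu_\alpha\|_\infty .$$

By (3), some unit $\alpha$ has $\|\Gamma_hu_\alpha\|_\infty\le\sqrt{n+1}\,\beta_n(h)$. Combining this with (6) completes the proof. $\blacksquare$

### C. The reduction bound

*Proposition 8:* Let $h$ be a $p\times m$ kernel of any finite order, and let $n\ge p$. There is a kernel $g$ of order at most $n$ such that

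$$\|h-g\|_{\rm pk}\le C\sqrt p\,n^4\beta_n(h).$$

Any optimal Hankel-norm approximant of order at most $n$ has this property.

*Proof:* Let $g$ be given by Proposition 1(ii), and put

$$k=h-g,\quad \sigma=\sigma_1(k)=\sigma_{n+1}(h),\quad\beta=\beta_n(h),\quad r=2n,\quad\lambda=\lceil\ln(3r)\rceil\ge2 .$$

Every subspace of dimension $2n+1$ contains an $(n+1)$-dimensional subspace on which $\Gamma_g$ vanishes. Therefore $\beta_r(k)\le\beta$, and Proposition 5 gives

$$\|k\|_{\rm pk}\le C\lambda^2\big(r^2\beta+r^{3/2}\sigma\big). \tag{7}$$

We claim that

$$\sigma\le C\sqrt p\,r^2\lambda^{5/2}\beta . \tag{8}$$

This is clear if $\sigma\le\sqrt r\,\beta$. Otherwise, (7) gives $\|k\|_{\rm pk}\le K\sigma$ with $K=C\lambda^2r^{3/2}\ge1$. Set $N=r\lambda$ and consider two cases.

1) $\sigma_N(k)\le\sigma/4$. Since $\Gamma_g$ has rank at most $n$, we have $\sigma_{N+n}(h)\le\sigma/4$. Proposition 7, with $N+n-1$ in place of $N$, gives $\sigma/2\le2(N+n)\sqrt{n+1}\,\beta$. This implies (8).

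2) $\sigma_N(k)>\sigma/4$. Proposition 6 gives

$$\sigma^2/16\le\sqrt{3pN}\,(K\sigma)^{1+1/\lambda}\beta^{1-1/\lambda}.$$

With $\Omega=16\sqrt{3pN}\,K$, it follows that

$$\sigma\le\Omega^{(\lambda+1)/(\lambda-1)}\beta\le\Omega^{1+4/\lambda}\beta .$$

Because $p\le n$, we have $\ln\Omega\le C\lambda$. Hence $\sigma\le C\Omega\beta$, which is (8).

Substituting (8) into (7) gives $\|k\|_{\rm pk}\le C\sqrt p\,n^{7/2}\lambda^{9/2}\beta\le C\sqrt p\,n^4\beta$. $\blacksquare$

## V. Prediction Models of the Plant Order

### A. Main result

*Proposition 9:* Under *(A1)*–*(A3)*,

$$\epsilon_\infty\le\epsilon_n\le Cp\sqrt m\,n^4\,\epsilon_\infty .$$

*Proof:* The first inequality holds by definition. For the second, use John's theorem to choose input coordinates in which $U$ lies between the Euclidean balls of radii $1$ and $\sqrt m$.

Next, let the columns of $Q_0$ form a basis of the range of $M$, and denote its rows by $a_i^\top$. By the Kiefer–Wolfowitz theorem [17], there is a nonnegative diagonal matrix $D$ of trace one such that $S=Q_0^\top DQ_0$ is invertible and $a_i^\top S^{-1}a_i\le p$ for all $i$. Set $Q=Q_0S^{-1/2}$ and $P=Q^\top D$. Since $Q^\top DQ=I$, the map $QP$ is the identity on the range of $M$, and

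$$|Pz|\le|z|_\infty,\qquad |Qz'|_\infty\le\sqrt p\,|z'|\qquad\text{for all }z,z'.$$

Let $h$ be any finite-order model, and put $\epsilon=\epsilon(h)$. Then $|Py(u)-\langle Ph,u\rangle|\le\epsilon$ on $\mathcal U$, so Proposition 4 gives $\beta_n(Ph)\le\epsilon$. By Proposition 8, some $g$ of order at most $n$ satisfies $\|Ph-g\|_{\rm pk}\le C\sqrt p\,n^4\epsilon$. For $u\in\mathcal U$,

$$\big|y(u)-\langle Qg,u\rangle\big|_\infty\le\sqrt p\,\big|Py(u)-\langle g,u\rangle\big|\le\sqrt p\,\big(1+C\sqrt{mp}\,n^4\big)\epsilon .$$

Take the infimum over $h$. $\blacksquare$

Propositions 3 and 9 together show that a plant which nearly obeys superposition is near a linear system with the same number of states.

*Corollary 1:* Under *(A1)*–*(A3)*,

$$\Delta/3\le\epsilon_n\le C\kappa p\sqrt m\,n^4\Delta .$$

These constants do not depend on the number of rows of $M$, and the model $Qg$ takes values in the range of $M$. Every norm on $\mathbb R^n$ is within a factor two of some norm $|M\,\cdot\,|_\infty$. Hence the upper bounds of Proposition 9 and Corollary 1, with $p=n$, also hold for the full-state error in an arbitrary norm, which is the quantity bounded in [2].

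### B. Use in a reference governor

An RG predicts from the measured state, without knowing the disturbance history that led to it. This costs at most a factor three.

*Corollary 2:* Let $h(t)=He^{At}B$ have error $\epsilon$, and let $x_0\in\xi(\mathcal U)$. There is a model state $z_0$ such that the zero-input outputs of the plant from $x_0$ and of the model from $z_0$ differ by at most $\epsilon$ at all times. For any such $z_0$, the plant and model trajectories under any common input satisfying *(A2)* obey

$$\big|M(x(t)-\bar x)-Hz(t)\big|_\infty\le3\epsilon,\qquad t\ge0 .$$

*Proof:* Write $x_0=\xi(u)$ and put $z_*=\int_0^\infty e^{As}Bu(s)\,ds$. Concatenating inputs shows that the model started at $z_*$ has error at most $\epsilon$ for every future input. So $z_*$ is one admissible choice. Any other choice satisfies $|He^{At}(z_0-z_*)|_\infty\le2\epsilon$ for all $t$, and the result follows by linearity. $\blacksquare$

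Thus, for inputs satisfying *(A2)*, imposing the constraint on the model with a tightening of $3\epsilon$ is safe. It accepts every reference for which the plant has a worst-case margin of at least $6\epsilon$. At each prediction time, the resulting inequalities are linear in the reference.

## VI. Examples

### A. Scalar system with an inaccurate Jacobian model

The model in Proposition 9 cannot be replaced by the Jacobian linearization. For $0<\rho<1/2$, consider

$$\dot x=-(x-v)-\rho\tanh\big((x-v)/\rho\big)+w,$$

with $\bar x=\bar v=0$, $U=\{0\}\times[-1,1]$ and $M=1$. Here $f_x\in[-2,-1]$, and $f_x=-2$ at every equilibrium.

The model $\dot z=-z+w$ has error at most $\rho$. Under $w\equiv1$, the plant converges to a value of at least $1-\rho$, while the Jacobian model converges to $1/2$. The error of the Jacobian model is therefore at least $1/2-\rho$.

With the global constants $\mu_e=-1$ and $\eta_x=1$, the bound of [2, Proposition 2] equals $1/2$. That bound is nearly exact for the Jacobian model, yet it exceeds $\epsilon_1$ by an arbitrarily large factor as $\rho\to0$.

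### B. Contracting system for which extra states help

*Proposition 10:* For every sufficiently large even $\ell$, there is a smooth plant satisfying *(A1)*–*(A3)*, with $n=5\ell/2$, $m=p=\ell$, and $U$ a Euclidean ball, such that

$$\epsilon_n\ge c,\qquad\epsilon_{6n/5}\le C\sqrt{\ln n/n}.$$

The plant has a bounded Jacobian and an affine steady-state map, and it satisfies $\mu(f_x)\le-1/2$ everywhere for a suitable norm.

*Proof:* We imitate three first-order lags in series, each with $\ell$ channels, while storing the middle stage in only $\ell/2$ states.

*Step 1: the plant.* By the restricted isometry theorem [18], there are an integer $K$ with $c\ell\le K\le\ell$ and a matrix $\Phi\in\mathbb R^{\ell/2\times\ell}$ such that $|q|\le|\Phi q|\le3|q|$ whenever $q$ has at most $2K$ nonzero entries. Splitting a vector into blocks of size at most $K$ shows that $\|\Phi\|\le C$. Put $\gamma=\sqrt{3\ln\ell/K}$.

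The map $\Phi q\mapsto q$, defined for vectors $q$ with at most $K$ nonzero entries, is $1$-Lipschitz. As in [19], extend it to $\mathbb R^{\ell/2}$ by Kirszbraun's theorem. Mollify the extension at radius $\gamma/2$ and subtract its value at zero. This gives a smooth $1$-Lipschitz map $R$ with $R(0)=0$ and $|R(\Phi q)-q|\le\gamma$ for all such $q$.

Let $\chi:\mathbb R\to\mathbb R$ be smooth, $1$-Lipschitz and zero on $[-\gamma,\gamma]$, with $|\chi(a)-a|\le2\gamma$. Applying $\chi$ entrywise, define

$$\dot x_1=-x_1+w_1,\qquad\dot x_2=-x_2+\Phi\chi(x_1),\qquad\dot x_3=-x_3+R(x_2)+v .$$

The equilibrium is the origin. The admissible inputs are $v=0$ and $|w_1|\le1$, and the constrained outputs are $Mx=(x_3,-x_3)$. The steady-state map is $v\mapsto(0,0,v)$.

Put $\vartheta=1/(2\|\Phi\|)\le1/2$. In the norm $\max\{|x_1|,\vartheta|x_2|,\vartheta^2|x_3|\}$, the matrix $f_x+I$ has operator norm at most $1/2$. Hence $\mu(f_x)\le-1/2$.

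*Step 2: an accurate model of order $3\ell$.* Let $\mathcal L$ denote convolution with $e^{-t}$. Then

$$x_1=\mathcal Lw_1,\qquad x_2=\Phi q\ \text{ with }\ q=\mathcal L\chi(x_1),\qquad x_3=\mathcal LR(x_2).$$

Also, $|x_1|\le1$ and $|\dot x_1|\le2$. Fix $t$, and let $T=\frac12\ln\ell$ and $I=[\max(t-T,0),t]$. Then

$$\sum_i\max_{s\in I}x_{1,i}(s)^2\le|x_1(t)|^2+\int_I2|x_1||\dot x_1|\,ds\le1+4T\le K\gamma^2 .$$

So at most $K$ entries of $\chi(x_1)$ are ever nonzero on $I$. The contribution $q'$ of this interval to $q(t)$ therefore has at most $K$ nonzero entries, and $|q(t)-q'|\le e^{-T}\le\gamma$. Consequently,

$$|R(x_2(t))-q(t)|\le(\|\Phi\|+2)\gamma .$$

Together with $|q-\mathcal Lx_1|_\infty\le2\gamma$, this gives

$$|x_3-\mathcal L^3w_1|_\infty\le(\|\Phi\|+4)\gamma\le C\sqrt{\ln\ell/\ell}. \tag{9}$$

The model $\mathcal L^3$ has order $3\ell=6n/5$ and kernel $h=h_0I_\ell$, where $h_0(t)=t^2e^{-t}/2$.

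*Step 3: no accurate model of order $n$.* The functions $s\mapsto h_0(i+s)$, $i=1,2,3$, are linearly independent on $[0,1]$. Fix bounded scalar functions $\phi_1,\phi_2,\phi_3$ supported there such that $(\Gamma_{h_0}\phi_j)(i)$ equals one for $i=j$ and zero otherwise.

For $\alpha=(\alpha_1,\alpha_2,\alpha_3)\in\mathbb R^{3\ell}$, put $u_\alpha=\sum_j\phi_j\alpha_j$. Then $(\Gamma_hu_\alpha)(i)=\alpha_i$, and $\|u_\alpha\|_\infty\le C_0|\alpha|$ for an absolute constant $C_0$.

Let $g$ be any model of $x_3$ of order at most $n$. The vectors $\alpha$ with $\Gamma_gu_\alpha=0$ form a subspace of dimension at least $\ell/2$. The orthogonal projector onto this subspace has trace at least $\ell/2$, so it has a diagonal entry of at least $1/6$. The corresponding column $\alpha$ satisfies $|\alpha|\le1$ and $|\alpha|_\infty\ge1/6$.

Apply the admissible history $u_\alpha/C_0$, followed by zero input. At one of the times $1,2,3$, the model $h$ predicts an entry of magnitude at least $1/(6C_0)$, while $g$ predicts zero. By (9), the error of $g$ is at least $1/(6C_0)-C\sqrt{\ln\ell/\ell}$. This exceeds a positive absolute constant for large $\ell$. $\blacksquare$

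## VII. Conclusion

For plants satisfying *(A1)*–*(A3)*, the smallest uniform error of a linear prediction model is determined by the superposition defect, up to a factor that depends only on the shape of the input set. Giving the model more states than the plant improves the error by at most a polynomial factor in the dimensions. A polynomial improvement does occur, even for contracting plants. The Jacobian model admits no comparable guarantee.

The exponents in Propositions 9 and 10 do not match. The lower bound uses many inputs and outputs, and we do not know whether the factor must grow for single-input single-output plants. Proposition 3 is an existence result and does not give an efficient way to compute a good model.

## References

[1] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, 2017.

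[2] N. Li, I. Kolmanovsky, and A. Girard, "A reference governor for nonlinear systems with disturbance inputs based on logarithmic norms and quadratic programming," arXiv:1908.09460, 2019.

[3] C. A. Desoer and Y.-T. Wang, "Foundations of feedback theory for nonlinear dynamical systems," *IEEE Trans. Circuits Syst.*, vol. 27, 1980.

[4] P. M. Mäkilä and J. R. Partington, "On linear models for nonlinear systems," *Automatica*, vol. 39, 2003.

[5] T. Schweickhardt, "Nonlinearity assessment and linear control of nonlinear systems," doctoral dissertation, Universität Stuttgart, 2006.

[6] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, 2018.

[7] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

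[8] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[9] V. M. Adamjan, D. Z. Arov, and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Math. USSR-Sbornik*, vol. 15, 1971.

[10] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[12] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

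[14] M. Ullrich, "On bounds between all s-numbers and widths of convex sets," arXiv:2608.05024, 2026.

[15] N. J. Kalton and J. W. Roberts, "Uniformly exhaustive submeasures and nearly additive set functions," *Trans. Amer. Math. Soc.*, vol. 278, 1983.

[16] H. König, *Eigenvalue Distribution of Compact Operators*. Birkhäuser, 1986.

[17] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[19] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.
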